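# The Price of an Unknown Graph in Laplacian Regularized Stratified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian regularized stratified models (LRSM) share data among $K$ sub-models through a weighted graph. Their fit can be arbitrarily sensitive to the weights when sample sizes and parameter scales are imbalanced. We determine how much accuracy must be lost by not knowing the graph. For Gaussian strata with $n$-dimensional parameters, and for every vector of sample sizes, the minimax regret against the best graph is $K\min\{\sqrt n,K\}+\kappa$ up to powers of $\log K$, where $\kappa$ is a packing number of the sample sizes. Nothing is assumed about the parameters, and the rate is attained in polynomial time. We also compare this rate with what joint graph learning and model fitting can achieve. Fitting a suitably learned graph is nearly optimal when sample sizes are comparable. Under imbalance, every method of this kind can be suboptimal by a polynomial factor. The upper bounds rest on a geometric lemma for arbitrary finite point sets, proved by entropic optimal transport.

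## 1 Introduction

**Stratified models.** Stratum $k\in\{1,\dots,K\}$ has a parameter $\theta_k\in\mathbf R^n$ and a sample size $m_k>0$. Its data are summarized by
$$y_k=\theta_k+\xi_k,\qquad \xi_k=g_k/\sqrt{m_k},\qquad g_k\overset{\rm iid}{\sim}\mathcal N(0,I_n).\tag{1.1}$$
This covers mean estimation and linear regression with Gram matrices $m_kI$. Theorem 2 treats other designs. We collect vectors as columns of $\Theta,Y,\Xi\in\mathbf R^{n\times K}$, put $M=\operatorname{diag}(m)$, and write $\langle A,B\rangle_m=\sum_km_k\langle a_k,b_k\rangle$. The loss is the prediction error $\|\widehat\Theta-\Theta\|_m^2$. The separate model $\widehat\Theta=Y$ has risk $nK$.

**Laplacian regularized stratified models.** Add a node $0$ with $\theta_0=y_0=0$. A *graph* is a symmetric array $W$ of nonnegative weights on $\{0,\dots,K\}$. Its fit [TBB19] is
$$\Theta_W=\mathop{\rm argmin}_{\beta_1,\dots,\beta_K}\ \sum_{k=1}^Km_k|\beta_k-y_k|^2+\sum_{0\le i<j\le K}W_{ij}|\beta_i-\beta_j|^2,\qquad\beta_0=0.\tag{1.2}$$
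The weights $W_{0k}$ are the local ridge regularizers, and are tuned along with the other edges. If $L$ is the Laplacian of $W$ with row and column $0$ deleted, then $\Theta_W=YM(M+L)^{-1}$.

The right graph is rarely known. Cheng, Zhang, Agrawal and Boyd [CZAB23] therefore learn it together with the parameters, and prove that the limit points of their algorithm are critical. We ask how close any method can come to the best graph. Define
$$\operatorname{Reg}(\widehat\Theta)=\sup_{\Theta,W}\Big(\mathbb E\|\widehat\Theta-\Theta\|_m^2-\mathbb E\|\Theta_W-\Theta\|_m^2\Big),\qquad\mathcal R(m,n)=\inf_{\widehat\Theta}\operatorname{Reg}(\widehat\Theta).$$
The supremum is unrestricted, so the competitor chooses all $K(K+1)/2$ weights knowing $\Theta$.

Throughout, $K\ge3$, $|\cdot|$ is the Euclidean norm, and $c,C>0$ are absolute constants that may change between occurrences.

**Contributions.** First, we determine $\mathcal R(m,n)$ for all $m$ and $n$, up to powers of $\log K$. Second, we attain this rate with a convex quadratic program followed by an optimal transport correction. Third, we show that a learned graph suffices when strata are comparably sampled, and can fail when they are not. All results concern quadratic losses and Gaussian noise of known variance.

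## 2 Motivation: The price of imbalance

Theorem 1 of [CZAB23] shows that a stratum without data needs very accurate edge weights if a well-sampled neighbor has a very large parameter. This makes grid search expensive, but leaves open whether a better method could cope. The answer depends on how many small strata can draw on large ones without displacing them.

Call a simple directed graph on $\{1,\dots,K\}$ *feasible* if every out-degree is at most $n$ and
$$\sum_{i:\,i\to j}m_i\le m_j\quad\text{for every }j.$$
Let $\kappa=\kappa(m,n)$ be the largest number of arcs in a feasible graph.

**Theorem 1.** *For all $K\ge3$, $n\ge1$ and $m\in(0,\infty)^K$,*
$$c\left(\frac{K\min\{\sqrt n,K\}}{\log K}+\kappa\right)\le\mathcal R(m,n)\le C\big(K\min\{\sqrt n,K\}+\kappa\big)\log^3K.$$

The upper bound is Theorem 5 below. The lower bound is proved in Appendix C.

**Remark 1.** For $n\le K$, the theorem gives the following orders, ignoring logarithms.

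| Sample sizes | $\kappa$ | Minimax regret |
|---|---|---|
| all equal | $K$ | $K\sqrt n$ |
| equal, except $s\le\sqrt n$ larger ones | at most $(s+1)K$ | $K\sqrt n$ |
| half equal to $1$, half to $\rho\ge1$ | $K\min\{\rho,n\}$ | $K\min\{\sqrt n+\rho,n\}$ |
| $m_k=2^k$ | $Kn$ | $Kn$ |

Imbalance of parameter scales alone is therefore harmless. Since $\kappa\le K\max_km_k/\min_km_k$, so is a sample size ratio up to $\sqrt n$. At ratio $n$, every estimator can lose a constant fraction of the risk of the separate model.

Next consider *graph learning methods*, meaning estimators $\Theta_{\widehat W}$ with a data-dependent graph $\widehat W$. They include every critical point of the joint objective of [CZAB23] with squared loss and ridge regularization, however its hyperparameters are chosen.

Our positive result allows general designs. Let $y_k\sim\mathcal N(\theta_k,H_k^{-1})$ be the least squares estimate in stratum $k$, where $H_k$ is its Gram matrix. Replace $m_k|v|^2$ by $v^TH_kv$ in the loss and in (1.2). Write the stacked residual $Y-\Theta_W$ as $A_Wy$, and let $H$ be block diagonal with blocks $H_k$.

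**Theorem 2.** *Suppose $hI\preceq H_k\preceq\chi hI$ for all $k$, where $h>0$. Let $\widehat W$ minimize $(A_Wy)^TH(A_Wy)-2\operatorname{tr}A_W$ over all graphs, to within $1$. Then*
$$\operatorname{Reg}(\Theta_{\widehat W})\le C\chi^{5/2}K\sqrt n\log K.$$

For bounded $\chi$ and $n\le K^2$, Theorem 1 shows that this bound is optimal up to logarithms. We do not claim that this minimization is efficient.

**Theorem 3.** *In model (1.1), let $n$ be large and $N=\lceil n^{7/12}\rceil$. Take $N$ strata of sample size $1$ and $2N$ strata of sample size $\lceil\sqrt n\rceil$. Then $\mathcal R(m,n)\le CN\sqrt n\log^3n$, but every graph learning method satisfies*
$$\operatorname{Reg}(\Theta_{\widehat W})\ge cN^2\ge c\,n^{1/12}N\sqrt n.$$

The proofs are in Appendices D and E.

## 3 Our method

By Theorem 3, an optimal estimator must leave the family (1.2). We enlarge that family to a polytope, and then add a correction.

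### 3.1 A convex relaxation

Let $\mathcal A$ be the set of symmetric nonnegative arrays $a$ on $\{0,\dots,K\}$ with zero diagonal and $s_k(a):=m_k^{-1}\sum_ja_{kj}\le1$ for $k\ge1$. Let $B(a)$ have columns
$$b_k(a)=\frac1{m_k}\sum_{j=0}^Ka_{kj}(y_k-y_j).$$
Every $\Theta_W$ equals $Y-B(a)$ for some $a\in\mathcal A$ that does not depend on $Y$. Indeed, $(M+L)^{-1}$ and $L\mathbf1$ are entrywise nonnegative. So $P=M(M+L)^{-1}M$ is symmetric and nonnegative, with $P\mathbf1\le m$. Take $a_{kj}=P_{kj}$ for distinct $k,j\ge1$, and $a_{k0}=m_k-(P\mathbf1)_k$.

We minimize Stein's unbiased risk estimate [Ste81] over $\mathcal A$:
$$\hat a\in\mathop{\rm argmin}_{a\in\mathcal A}Q(a),\qquad Q(a)=\|B(a)\|_m^2-2n\sum_ks_k(a).\tag{3.1}$$

### 3.2 An expanding vector field

Assume $n\le K^2$ and put $r=\lceil\log_2(16K)\rceil$. Let $\gamma$ be the standard Gaussian measure. Fix a finitely supported probability measure $\nu$ on $\{z\in\mathbf R^n:|z|^2\le2n\}$, invariant under $z\mapsto-z$, such that
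$$\nu(A)\le2\gamma(A)+\frac1{8K^2}\quad\text{for every intersection $A$ of at most $2^r$ closed halfspaces.}\tag{3.2}$$
Section 5.1 constructs one. Given $x_1,\dots,x_K\in\mathbf R^n$, let $\psi$ minimize the convex function
$$F(x,\psi)=\mathbb E_\nu\log\sum_{k=1}^Ke^{-\psi_k}\cosh\langle z,x_k\rangle\quad\text{subject to}\quad\sum_k\psi_k=0,\tag{3.3}$$
and define $u_k(x)=K\nabla_{x_k}F(x,\psi)$. Put $x_0=u_0=0$.

Problem (3.3) is the dual of entropic optimal transport [Cut13] from $\nu$ to the points $\pm x_k$. The vector $u_k$ is the center of the mass sent to $x_k$.

**Lemma 4.** *For all $x_1,\dots,x_K$, the following hold.*

1. *$|u_k|\le C\sqrt{\log K}$, and $u_k=0$ if $x_k=0$.*
2. *$u_k$ is smooth, and $\partial u_k/\partial x_k$ is positive semidefinite with trace at most $2n$.*
3. *There are subspaces $V_1,\dots,V_K$ of dimension less than $r$ such that, for $k\ge1$ and $j\ge0$,*
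$$\langle u_k-u_j,x_k-x_j\rangle\ge0,\qquad\operatorname{dist}(x_k-x_j,V_k)\le18\langle u_k-u_j,x_k-x_j\rangle+13.$$

The proof is in Appendix A.

### 3.3 Mechanical and statistical interpretations

**Tension forces contraction.** View $a_{ij}$ as the stiffness of a spring, so that $-m_kb_k$ is the net force on node $k$. For any vectors $w_k$ with $w_0=0$,
$$\langle w,B(a)\rangle_m=\sum_{i<j}a_{ij}\langle w_i-w_j,y_i-y_j\rangle.\tag{3.4}$$
Large tensions can cancel at a node, which makes the fit sensitive to the weights. Lemma 4 and (3.4) limit this cancellation. Outside $O(\log K)$ directions per node, the tension in long edges must appear as a net contraction of the configuration.

**Undoing the contraction.** The overfitting in (3.1) is bounded by the same tension. Moving the estimates outward along $u$ removes part of the bias caused by contraction, and this gain pays for the overfitting.

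## 4 Comparison with existing work

**Multi-task averaging.** Feldman, Gupta and Frigyik [FGF11] study (1.2) without ridge terms and show that it forms convex combinations of the sample means. They find the best weight for two tasks. For more tasks they restrict to constant weights, partly because a general graph has so many parameters.

Blanchard, Fermanian and Marienwald [BFM24] give the closest guarantees known to us. They bound the risk of each task, allow general covariances, and obtain accuracy improving with the square root of the dimension. Their main oracle knows which tasks are nearby, and their aggregation penalty grows with the distance to the tasks being averaged. Our competitor may exploit exact cancellation among arbitrarily distant strata.

**Graph learning.** Soloff, Guntuboyina and Jordan [SGJ20] obtain the rate $\sqrt{\log K/n}$ per node for estimating a generalized Laplacian from $n$ Gaussian samples, with correlations bounded away from one. This is the analogue of our term $K\sqrt n$. The first half of our lower bound perturbs the identity precision matrix, as theirs does. Wan and Vlaski [WV26] analyze learning the weights of a task graph under a Gaussian Markov random field prior with known connectivity.

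**Estimator selection.** Oracle inequalities for minimizing Stein's risk estimate over finite families appear in [BZ21]. It is well known in aggregation that leaving the comparison class can improve the rate [JRT08]. Theorem 3 establishes such a gap for graphs. The volume argument in Lemma 4 is related to the bound on the width of a cone by the volume of its polar in [CRPW12].

**Comparison with existing methods.** We assume no prior, sparsity, cluster structure or bound on the parameters. To our knowledge, the optimal regret against all graphs was not known in this generality even for equal sample sizes, and the role of $\kappa$ is new.

## 5 Estimation: Corrected convex graph fitting

### 5.1 Algorithm

A *level* is a number $t=2^i\min_km_k$, with $i\ge0$ an integer, for which $I_t=\{k:t\le m_k<2t\}$ is nonempty. Put
$$K_t=|I_t|,\qquad d_{jt}=\min\{K_t,\lfloor m_j/(2t)\rfloor\},\qquad c_t=\sum_jd_{jt},\qquad J_t=\{j:m_j\ge2tK_t\}.$$
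The level is *active* if $c_t<nK_t$.

**Algorithm 1.**

1. Solve (3.1) and set $\widehat B=B(\hat a)$. If $n>K^2$, return $Y-\widehat B$.
2. For each active level $t$, let $P_t$ be the orthogonal projector onto $\operatorname{span}\{y_j:j\in J_t\}$, and let $P_t^\perp=I-P_t$. For all $j$, set
$$x_j^t=\sqrt{t/n}\,P_t^\perp y_j,\qquad w_j^t=t^{-1/2}P_t^\perp u_j(x^t).$$
3. Let $U$ have columns $U_j=72r\sum_{\text{active }t\le m_j/2}w_j^t$. Return $\widehat\Theta=Y-\widehat B+U$.

If the sample sizes differ by less than a factor of two, then $U=0$ and only the quadratic program is needed.

**Reference measure.** Draw points from $\gamma$ conditioned on $|z|^2\le2n$, an event of probability at least $1/2$. Add their negatives and let $\nu$ be the empirical measure. The sets in (3.2) have VC dimension $O(nK\log K)$. By the VC theorem, $O(K^4(nK\log K+\log(1/\delta)))$ draws give (3.2) with probability $1-\delta$. This is done once, independently of the data.

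**Complexity.** The algorithm solves one convex quadratic program and at most $K$ instances of (3.3). The objective gap in (3.3) is the Kullback–Leibler divergence between the optimal and computed transport plans. By Pinsker's inequality, a gap $\epsilon$ changes $u_k$ by $O(K\sqrt{n\epsilon})$. The ellipsoid method therefore computes the output in time polynomial in the input length and the number of digits required. We have not optimized the constants.

### 5.2 Regret analysis

**Theorem 5.** *Algorithm 1 has regret at most $3K^2+6K$ if $n>K^2$, and at most $C(K\sqrt n\log^2K+\kappa\log^3K)$ otherwise.*

*Proof sketch.* At level $t$, directions spanned by the very large strata $J_t$ cost only their dimension, by convexity. In the other directions, Lemma 4 bounds the overfitting by $2\langle U,\widehat B\rangle_m$ plus a term of order $K\sqrt n$, up to logarithms. Adding $U$ subtracts exactly this inner product from the loss. It costs $\|U\|_m^2$, which $\kappa$ controls, and a divergence term, which Lemma 4(2) controls. Appendix B gives the full proof.

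## A Proof of Lemma 4

In the appendices we freely use Gaussian concentration, the Hoeffding and Hanson–Wright inequalities, and standard bounds on singular values of random matrices [Ver18].

On $\{\sum_k\psi_k=0\}$ we have $F\ge\max_k(-\psi_k)$, and the Hessian in $\psi$ is positive definite. So the minimizer exists, is unique, and is smooth in $x$.

Put $Z(z)=\sum_ke^{-\psi_k}\cosh\langle z,x_k\rangle$. Optimality gives $\mathbb E_\nu[e^{-\psi_k}\cosh\langle z,x_k\rangle/Z]=1/K$. Since $\nu$ and $Z$ are even,
$$\mu_k(z)=K e^{\langle z,x_k\rangle-\psi_k}\,\nu(z)/Z(z)$$
is a probability measure with mean $u_k$, and $\mu_k\le2K\nu$. Let $\mu_0$ be the probability measure proportional to $\nu/Z$. Its mean is $u_0=0$.

**Part 1.** If $x_k=0$, then $\mu_k$ is even and $u_k=0$. In general, let $v$ be a unit vector and $\tau=\sqrt{2\log(8K^2)}$. By (3.2), $\mu_k(\langle z,v\rangle\ge\tau)\le3/(4K)$. Since $|z|\le\sqrt2K$, we get $\langle u_k,v\rangle\le\tau+2$.

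**Part 2.** The function $F$ is jointly convex. Hence $\Phi(x)=\min_\psi F(x,\psi)$ is smooth and convex, with $u_k=K\nabla_{x_k}\Phi$. At the optimal $\psi$, the function $F(\cdot,\psi)$ touches $\Phi$ from above. Thus
$$0\preceq\frac{\partial u_k}{\partial x_k}\preceq K\nabla^2_{x_k}F\preceq\mathbb E_{\mu_k}zz^T,$$
and the last matrix has trace at most $2n$.

**Part 3.** Fix $k\ge1$ and define the seminorm $\|v\|_k=\mathbb E_{\mu_k}|\langle z-u_k,v\rangle|$. For $j\ge0$, put $X=\langle z-u_k,x_j-x_k\rangle$. Then $\mathbb E_{\mu_k}X=0$ and $\mu_j=e^X\mu_k/\mathbb E_{\mu_k}e^X$. Nonnegativity of relative entropy and Jensen's inequality give
$$\langle u_j-u_k,x_j-x_k\rangle=\mathbb E_{\mu_j}X\ge\log\mathbb E_{\mu_k}e^X\ge0.$$
Moreover,
$$2\,\mathbb E_{\mu_k}e^X\ge1+\mathbb E_{\mu_k}e^X\ge\mathbb E_{\mu_k}e^{X_+}\ge\exp(\mathbb E_{\mu_k}|X|/2).$$
Therefore
$$\|x_j-x_k\|_k\le2\langle u_j-u_k,x_j-x_k\rangle+2\log2.$$
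It remains to find $V_k$ with $\operatorname{dist}(v,V_k)\le9\|v\|_k$ for all $v$.

Start with $V=\{0\}$. While some $v$ violates this inequality, scale it to have $\operatorname{dist}(v,V)=1$ and add it to $V$. Suppose this produces $r$ vectors $v_1,\dots,v_r$, and let
$$A=\Big\{z:\sum_{l=1}^r|\langle z-u_k,v_l\rangle|\le2r/9\Big\}.$$
Since $\|v_l\|_k<1/9$, Markov's inequality gives $\mu_k(A)\ge1/2$. Hence $\nu(A)\ge1/(4K)$.

On the other hand, the $v_l$ have Gram determinant $1$. Under $\gamma$, the vector $(\langle z,v_l\rangle)_l$ thus has density at most $(2\pi)^{-r/2}$. The volume formula for an $\ell_1$ ball gives
$$\gamma(A)\le\frac{(4r/9)^r}{(2\pi)^{r/2}\,r!}\le\Big(\frac{4e}{9\sqrt{2\pi}}\Big)^r\le2^{-r}\le\frac1{16K}.$$
The set $A$ is an intersection of $2^r$ halfspaces, so (3.2) gives $\nu(A)<1/(4K)$, a contradiction. The procedure therefore stops with $\dim V<r$. ∎

## B Proof of Theorem 5

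We begin with two lemmas. The first allows the subspace $V$ to depend on the noise.

**Lemma 6.** *Let $g,v_1,\dots,v_K\in\mathbf R^n$. Suppose the projection of $g$ on the span of any $r+1$ or fewer of the $v_j$ has norm at most $G$. Then, for all $s\in\mathbf R_+^K$ and all subspaces $V$ of dimension less than $r$,*
$$\Big|\Big\langle g,\sum_js_jv_j\Big\rangle\Big|\le G\Big(\Big|\sum_js_jv_j\Big|+\sum_js_j\operatorname{dist}(v_j,V)\Big).$$

*Proof.* Consider all $s'\ge0$ having the same values of $\sum s'_j$, $P_V\sum s'_jv_j$ and $\sum s'_j\operatorname{dist}(v_j,V)$ as $s$. They form a bounded polytope defined by at most $r+1$ equations. Each vertex $s'$ has at most $r+1$ nonzero entries and satisfies
$$\Big|\sum s'_jv_j\Big|\le\Big|\sum s_jv_j\Big|+\sum s_j\operatorname{dist}(v_j,V).$$
Write $s$ as a convex combination of vertices. ∎

**Lemma 7.** *We have $\sum_t\min\{c_t,nK_t\}\le(\log_2K+2)\kappa$ and $\sum_j\max_{t\text{ active}}d_{jt}\le\kappa$.*

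*Proof.* For each level $t$, go through the nodes $j$ and give $j$ arcs from the next $d_{jt}$ members of $I_t$ in cyclic order. Out-degrees within $I_t$ differ by at most one. Truncating them at $n$ leaves $\min\{c_t,nK_t\}$ arcs, and deletes nothing at an active level.

The arcs into $j$ from one level have total sample size at most $2td_{jt}\le m_j$. Keeping the best active level for each $j$ proves the second claim.

The arcs into $j$ from all levels with $2t\le m_j/K$ also have total sample size at most $m_j$. At most $\log_2K+1$ other levels send arcs to $j$. Keeping the largest of these groups for each $j$ proves the first claim. ∎

**A basic inequality.** Fix $\Theta$ and $a\in\mathcal A$, and write $\ell(a)=\|Y-B(a)-\Theta\|_m^2$. Convexity of $\mathcal A$ gives
$$Q(a)\ge Q(\hat a)+\|B(a)-\widehat B\|_m^2.\tag{B.1}$$
The same inequality at $a=0$ yields
$$\|\widehat B\|_m^2\le nK,\qquad\sum_k\sqrt{m_k}\,|\hat b_k|\le K\sqrt n.\tag{B.2}$$

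Let $\Pi_k$ be orthogonal projectors of ranks $h_k$, with $\Pi_k$ a function of $\Theta$ and $(y_j)_{j\ne k}$. Let $\Pi$ act on column $k$ by $\Pi_k$. Then $\ell(a)=\|\Xi\|_m^2+Q(a)-2Z_1(a)-2Z_2(a)$, where
$$Z_1(a)=\langle\Pi\Xi,B(a)\rangle_m-\sum_kh_ks_k(a),\qquad Z_2(a)=\langle\Pi^\perp\Xi,B(a)\rangle_m-\sum_k(n-h_k)s_k(a).$$
For fixed $a$ we have $\mathbb EZ_2(a)=0$, because $b_k(a)-s_k(a)\xi_k$ and $\Pi_k$ do not depend on $\xi_k$. Also,
$$2Z_1(a)-2Z_1(\hat a)\le\|\Pi(B(a)-\widehat B)\|_m^2+\|\Pi\Xi\|_m^2+2\sum_kh_k.$$
Combining this with (B.1) gives
$$\mathbb E\ell(\hat a)-\mathbb E\ell(a)\le3\,\mathbb E\sum_kh_k+\mathbb E\Big[2Z_2(a)-2Z_2(\hat a)-\|\Pi^\perp(B(a)-\widehat B)\|_m^2\Big].\tag{B.3}$$

**Case $n>K^2$.** Let $\Pi_k$ project onto the span of $\theta_k$ and $(y_j)_{j\neq k}$. Then $h_k\le K$ and $\Pi_k^\perp b_k(a)=s_k(a)\Pi_k^\perp\xi_k$.

Put $p_k=n-h_k\ge3$, $X_k=|\Pi_k^\perp g_k|^2$ and $\delta_k=s_k(a)-s_k(\hat a)$. The bracket in (B.3) equals
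$$\sum_k\big[2\delta_k(X_k-p_k)-\delta_k^2X_k\big]\le\sum_k\frac{(X_k-p_k)^2}{X_k}.$$
Given $\Pi_k$, the variable $X_k$ is chi-squared with $p_k$ degrees of freedom. Each term on the right has conditional mean $2p_k/(p_k-2)\le6$. The regret is at most $3K^2+6K$.

**Case $n\le K^2$.** For $k\in I_t$, take $\Pi_k=P_t$ if $t$ is active and $\Pi_k=I$ otherwise. This is allowed because $I_t\cap J_t=\emptyset$. Since $K_t|J_t|\le c_t$, Lemma 7 and (B.3) give
$$\mathbb E\ell(\hat a)-\mathbb E\ell(a)\le C\kappa\log K-2\,\mathbb EZ_2(\hat a).\tag{B.4}$$

*Step 1: cost of the correction.* By Lemma 4(1), $w_j^t=0$ for $j\in J_t$. So only active levels with $2t\le m_j<2tK_t$ contribute to $U_j$, and there are at most $\log_2K+1$ of them.

If $t$ is the smallest such level, summing a geometric series gives $|U_j|^2\le C\log^3K/t$. Also $m_j/t\le4d_{jt}$. Lemma 7 yields
$$\|U\|_m^2\le C\kappa\log^3K.\tag{B.5}$$
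At a contributing level, $P_t$ does not depend on $y_j$. By Lemma 4(2), $w_j^t$ is Lipschitz in $y_j$ with divergence at most $2\sqrt n$. Stein's identity gives
$$\mathbb E\langle U,\Xi\rangle_m=\sum_j\mathbb E\operatorname{div}_{y_j}U_j\le CK\sqrt n\log^2K.\tag{B.6}$$

*Step 2: tension.* For $k\in I_t$ with $t$ active, let $V_k$ be the subspace that Lemma 4 assigns to $k$ for the points $x^t$. Define
$$T_k=m_k^{-1/2}\sum_j\hat a_{kj}\operatorname{dist}\big(P_t^\perp(y_k-y_j),V_k\big).$$
Lemma 4(3), together with $t\le m_k<2t$ and $\sum_j\hat a_{kj}\le m_k$, gives
$$T_k\le18\sum_j\hat a_{kj}\langle w_k^t-w_j^t,y_k-y_j\rangle+19\sqrt n.$$
These inner products are nonnegative for all pairs of nodes, and summing over $k\in I_t$ counts each pair at most twice. By (3.4), the sum $T$ of all the $T_k$ satisfies
$$T\le36\sum_{t\text{ active}}\langle w^t,\widehat B\rangle_m+19K\sqrt n.$$
The terms with $t\le m_j/2$ add up to $\langle U,\widehat B\rangle_m/(2r)$. The others contribute at most
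$$C\sqrt{\log K}\sum_j\sqrt{m_j}\,|\hat b_j|\sum_{t>m_j/2}\sqrt{m_j/t}\le CK\sqrt{n\log K},$$
by (B.2). Therefore
$$T\le\frac{\langle U,\widehat B\rangle_m}{2r}+CK\sqrt{n\log K}\le CK^{3/2}\sqrt{n\log K}.\tag{B.7}$$
The last inequality uses (B.2), (B.5) and $\kappa\le K^2$.

*Step 3: overfitting.* Only active levels contribute to $Z_2$. For $k\in I_t$ and $j\ne k$, put $v_{kj}=P_t^\perp(\theta_k-y_j)$. These $K$ vectors are independent of $g_k$, and
$$P_t^\perp\hat b_k=s_k(\hat a)P_t^\perp\xi_k+\sum_j\frac{\hat a_{kj}}{m_k}v_{kj}.$$
Let $G$ be the largest norm, over all such $k$, of a projection of $g_k$ on the span of at most $r+1$ of the $v_{kj}$. There are at most $K^{r+2}$ such projections. Since $r\ge6$ and $\log K\le(r-4)\log2$, we have $\sqrt{r+1}+\sqrt{2(r+6)\log K}\le2r$. Gaussian concentration then gives
$$\mathbb P(G>2r+x)\le K^{-4}e^{-x^2/2}\qquad(x\ge0).$$
Apply Lemma 6 with $V=V_k$, and use $|v_{kj}-P_t^\perp(y_k-y_j)|\le|\xi_k|$. This yields
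$$-Z_2(\hat a)\le\sum_k\Big||\Pi_k^\perp g_k|^2-(n-h_k)\Big|+G\Big(\sum_k\sqrt{m_k}\,|\hat b_k|+2\sum_k|g_k|+T\Big).$$
The first sum has mean at most $K\sqrt{2n}$, and $\mathbb EG^2\le Cr^2$. Write $GT\le2rT+(G-2r)_+T$, and apply the two bounds in (B.7) to the two terms. We obtain
$$-\mathbb EZ_2(\hat a)\le\mathbb E\langle U,\widehat B\rangle_m+CK\sqrt n\log^{3/2}K.\tag{B.8}$$

*Step 4: cancellation.* The loss of Algorithm 1 is
$$\ell(\hat a)-2\langle U,\widehat B\rangle_m+2\langle U,\Xi\rangle_m+\|U\|_m^2.$$
Take expectations and substitute (B.4), (B.5), (B.6) and (B.8). The terms $\mathbb E\langle U,\widehat B\rangle_m$ cancel. Every graph corresponds to some fixed $a\in\mathcal A$, so the theorem follows. ∎

## C Proof of the lower bound in Theorem 1

We use priors on $\Theta$ indexed by a random vector $X$, and a graph $W_X$. With $\bar\Theta=\mathbb E[\Theta\mid X,Y]$, orthogonality gives
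$$\operatorname{Reg}(\widehat\Theta)\ge\mathbb E\|\widehat\Theta-\bar\Theta\|_m^2-\mathbb E\|\Theta_{W_X}-\bar\Theta\|_m^2.\tag{C.1}$$
The coordinates $X_e$ are independent, with density proportional to $x^4(1-x)^4$ on $[0,1]$. The score of this density has a finite fourth moment.

Let $\sigma_e$ be the derivative in $X_e$ of the log joint density of $(X,Y)$. For matrices $A_e(Y)$, integration by parts gives
$$\mathbb E\,\sigma_e\langle A_e,(\widehat\Theta-\bar\Theta)M^{1/2}\rangle=\mathbb E\langle A_e,\partial_e\bar\Theta M^{1/2}\rangle.$$
Summing and applying Cauchy–Schwarz yields a van Trees inequality [GL95]:
$$\mathbb E\|\widehat\Theta-\bar\Theta\|_m^2\ge\frac{\big(\sum_e\mathbb E\langle A_e,\partial_e\bar\Theta M^{1/2}\rangle\big)^2}{\mathbb E\|\sum_e\sigma_eA_e\|_F^2}.\tag{C.2}$$

### C.1 Strata of comparable size

Let $d=\min\{\lfloor\sqrt n\rfloor,K\}$. Split the strata into $\lfloor K/d\rfloor$ blocks of size $d$ and singletons. Let $\mathcal F$ consist of the unordered pairs $e=\{i,j\}$ in a common block and a common level, with $i=j$ allowed. Thus $|\mathcal F|\ge K$. Let $E_e$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Put
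$$\Omega=I-\epsilon\sum_{e\in\mathcal F}X_eE_e,\qquad\epsilon=\frac1{4\sqrt n},\qquad S=(I+\Omega)^{-1}.$$
The spectrum of $\Omega$ lies in $[3/4,5/4]$. The matrix $L=M^{1/2}\Omega M^{1/2}$ has nonpositive off-diagonal entries, and its $k$th row sum is at least $m_k(1-\sqrt2/4)$. It therefore comes from a graph $W_X$.

Draw the rows of $\Theta$ independently from $\mathcal N(0,L^{-1})$. Then $\bar\Theta=\Theta_{W_X}$. With $\widetilde Y=YM^{1/2}$, we have $\bar\Theta M^{1/2}=\widetilde YS$ and $\partial_eS=\epsilon SE_eS$.

Take $A_e=\widetilde YE_e$. Given $X$, the rows of $\widetilde Y$ have covariance $I+\Omega^{-1}$, so
$$\mathbb E\langle A_e,\widetilde Y\partial_eS\rangle=n\epsilon\,\mathbb E\operatorname{tr}(E_e\Omega^{-1}E_eS)\ge c\sqrt n.$$
Given $X$, the likelihood part of $\sigma_e$ is a sum of $n$ independent centered variables with fourth moments $O(\epsilon^4)$. Hence $\mathbb E\sigma_e^4\le C$.

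Column $k$ of $\sum_e\sigma_eA_e$ is $\sum_j\sigma_{\{k,j\}}\tilde y_j$. It involves at most $d\le n$ columns of $\widetilde Y$, whose operator norm has fourth moment $O(n^2)$. By Cauchy–Schwarz, the denominator in (C.2) is at most $Cn|\mathcal F|$. Therefore
$$\mathcal R\ge c|\mathcal F|\ge cK.\tag{C.3}$$

The blocks contain at least $Kd/2$ ordered pairs $(i,j)$. Those with $i\ne j$ and $m_j\ge dm_i$ form a feasible graph. They and their reversals thus number at most $2\kappa$. In each remaining pair, the levels are at most $\log_2K+1$ doublings apart. Applying $2ab\le a^2+b^2$ to the level counts in each block shows that there are at most $C|\mathcal F|\log K$ such pairs. Hence
$$Kd\le4\kappa+C|\mathcal F|\log K.\tag{C.4}$$

### C.2 Distant strata

**Lemma 8.** *Fix $\mathcal Q\subseteq\{1,\dots,K\}$ and unit vectors $v_j$ for $j\notin\mathcal Q$. For these $j$, let $\theta_j=Dv_j+\sqrt D\zeta_j$, with independent standard Gaussian $\zeta_j$. For $i\in\mathcal Q$, let $y_i$ be square integrable and $f_{ij}\ge0$ be bounded, all independent of the other strata and not depending on $D$. Let the only nonzero weights be $W_{0i}=m_i$ and $W_{ij}=f_{ij}/D$. Then, in $L^2$ as $D\to\infty$,*
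$$(\Theta_W)_i\to\frac{y_i}2+\frac1{2m_i}\sum_jf_{ij}v_j,\qquad(\Theta_W)_j-y_j\to-\frac{v_j}{m_j}\sum_if_{ij},\qquad\bar\theta_j-y_j\to0.$$

*Proof.* The first two expressions solve the normal equations up to $O(D^{-1/2})$ in $L^2$, and $(M+L)^{-1}\preceq M^{-1}$. For the third, $\bar\theta_j=y_j-(y_j-Dv_j)/(1+Dm_j)$. ∎

Take a feasible graph with $\kappa$ arcs and any set $\mathcal Q$. Let $\mathcal E$ be its arcs from $\mathcal Q$ to the complement. Use the prior of Lemma 8 outside $\mathcal Q$. For $i\in\mathcal Q$, with fresh standard Gaussian $\zeta_i$, set
$$\theta_i=m_i^{-1/2}\Big(\sum_{j:\,ij\in\mathcal E}X_{ij}v_j+\zeta_i\Big).$$
Let $f_{ij}=\sqrt{m_i}X_{ij}$ on $\mathcal E$, and $f_{ij}=0$ elsewhere. Then $\bar\theta_i$ equals the first limit in Lemma 8. Consequently,
$$\lim_{D\to\infty}\mathbb E\|\Theta_{W_X}-\bar\Theta\|_m^2\le\sum_j\frac1{m_j}\Big(\sum_{i:\,ij\in\mathcal E}\sqrt{m_i}\Big)^2.$$

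In (C.2), let $A_{ij}$ have column $i$ equal to $v_j$ and all other columns zero. The numerator is $|\mathcal E|^2/4$. The denominator is
$$C|\mathcal E|+\frac12\sum_i\ \sum_{j,j':\,ij,\,ij'\in\mathcal E}\langle v_j,v_{j'}\rangle^2.$$
For independent uniform unit vectors its mean is at most $C|\mathcal E|$, since out-degrees are at most $n$. Fix vectors attaining this bound. For an absolute $c_1\in(0,1]$, we obtain
$$\mathcal R\ge c_1|\mathcal E|-\sum_j\frac1{m_j}\Big(\sum_{i:\,ij\in\mathcal E}\sqrt{m_i}\Big)^2.$$

Now put each node in $\mathcal Q$ independently with probability $\delta=c_1/4$. Then $\mathbb E|\mathcal E|\ge\delta\kappa/2$. By feasibility and Cauchy–Schwarz, the $j$th subtracted term has mean at most $\delta^2\operatorname{indeg}(j)+\delta$. Thus $\mathcal R\ge\delta^2\kappa-\delta K$.

Together with (C.3), this gives $\mathcal R\ge c\kappa$. Then (C.3) and (C.4) give $\mathcal R\ge cKd/\log K$. ∎

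## D Proof of Theorem 2

Rescale so that $\chi h=1$. Put $\bar H=I-H$, so that $\|\bar H\|_{\rm op}\le\alpha:=1-1/\chi$. The matrix $S=(I+L)^{-1}$ is symmetric and nonnegative, with row sums at most one. Set $S_{k0}=S_{0k}=1-\sum_{j\ge1}S_{kj}$. We let $S$ and $L$ act on stacked vectors as $S\otimes I_n$ and $L\otimes I_n$. Then
$$A_W=(H+L)^{-1}L=\sum_{s\ge0}(S\bar H)^s(I-S).\tag{D.1}$$

Let $Z(W)=\xi^THA_Wy-\operatorname{tr}A_W$, which has mean zero for fixed $W$. The loss of $\Theta_W$ equals the minimized criterion plus $\xi^TH\xi-2Z(W)$. The regret is therefore at most $1+2\sup_\Theta\mathbb E|Z(\widehat W)|$.

From now on take $W=\widehat W$. Comparison with the empty graph and $\operatorname{tr}A_W\le nK$ give $|A_Wy|^2\le3\chi nK$. Since $(I-S)y=(I-S\bar H)A_Wy$, the vector $b=(I-S)\theta$ satisfies
$$|b|\le2\sqrt{3\chi nK}+|\xi|,\qquad\mathbb E|b|^2\le C\chi nK.$$

Apply Lemma 4 to $\theta_1,\dots,\theta_K$ inside a subspace of dimension at most $K$ containing them. The resulting $V_k$ are deterministic. Put $T_k=\sum_{j\ge0}S_{kj}\operatorname{dist}(\theta_k-\theta_j,V_k)$. Summation by parts, as in (3.4), gives
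$$\sum_k(|b_k|+T_k)\le C\sqrt{K\log K}\,|b|+13K.\tag{D.2}$$

For a sequence $p=(k_0,\dots,k_s)$ of strata, define
$$S_p=\prod_{l=1}^sS_{k_{l-1}k_l},\qquad\zeta_p=\bar H_{k_s}\cdots\bar H_{k_1}H_{k_0}\xi_{k_0}.$$
The vector $\zeta_p$ does not involve $W$, and is Gaussian with covariance at most $\alpha^{2s}I$. For fixed $s$ and $k_s$, the weights $S_p$ sum to at most one. By (D.1),
$$Z(W)=\sum_{s\ge0}\sum_pS_p\Big(\langle\zeta_p,b_{k_s}\rangle+\sum_{j\ge0}S_{k_sj}\,\eta_{pj}\Big),$$
where $\eta_{pj}$ is $\langle\zeta_p,\xi_{k_s}-\xi_j\rangle$ minus its mean, and $\xi_0=0$.

For each $s$ there are at most $(K+1)^{s+2}$ pairs $(p,j)$. Each $\eta_{pj}$ is a centered quadratic form in standard Gaussians, with Frobenius norm at most $\alpha^s\sqrt{2\chi n}$. Hence
$$\mathbb E\max_{p,j}|\eta_{pj}|\le C\alpha^s(s+1)\sqrt{\chi n}\log K.$$
The coefficients of these variables sum to at most $K$.

Let $G_s$ be the largest norm, over $(p,j)$, of the projection of $\zeta_p$ on $V_{k_s}+\operatorname{span}(\theta_{k_s}-\theta_j)$. Then $\mathbb EG_s^2\le C\alpha^{2s}(s+1)\log K$. Splitting $b_k=\sum_jS_{kj}(\theta_k-\theta_j)$ along $V_k$ and its orthogonal complement gives
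$$|\langle\zeta_p,b_{k_s}\rangle|\le G_s(|b_{k_s}|+T_{k_s}).$$
By (D.2) and Cauchy–Schwarz,
$$\mathbb E|Z(\widehat W)|\le C\sqrt\chi\,K\sqrt n\log K\sum_{s\ge0}(s+1)\alpha^s=C\chi^{5/2}K\sqrt n\log K.\qquad∎$$

## E Proof of Theorem 3

Put $\rho=\lceil\sqrt n\rceil$. Since $\kappa\le3N\rho$, the upper bound follows from Theorem 5. For the lower bound, let $\lambda=N/(2\rho)\asymp n^{1/12}$. We write $o(\cdot)$ for limits as $n\to\infty$. We write $o_D(1)$ for terms that vanish as $D\to\infty$ with $n$ fixed, uniformly over the graphs and outcomes considered.

**A sign matrix.** Let $[A]_\omega$ denote entrywise clipping to $[-\omega,\omega]$. There is $R\in\{\pm1\}^{N\times N}$ with $\|R\|_{\rm op}\le C\sqrt N$ and
$$|\langle R,[A]_\omega\rangle|\le C\omega N\sqrt{N\operatorname{rank}(A)\log N}\quad\text{for all }A\text{ and }\omega>0.\tag{E.1}$$
To see this, recall Warren's theorem [War68]: $p$ real polynomials of degree at most two in $q\le p$ variables have at most $(8ep/q)^q$ strict sign patterns. It follows that, for $k\ge1$, matrices of rank at most $k+1$ have at most $\exp(CNk\log N)$ such patterns. Choose $R$ uniformly, and apply Hoeffding's inequality with a union bound over $k$ and these patterns. Then use
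$$[A]_\omega=\tfrac12\int_{-\omega}^\omega\operatorname{sgn}(A-s\mathbf1\mathbf1^T)\,ds.$$

**The prior.** Give the $2N$ large strata the prior of Lemma 8, with directions $v_h\in\{\pm e_1,\dots,\pm e_N\}$. For the small strata, take
$$\theta_i=\sum_{j=1}^NR_{ji}(2\lambda+X_{ji})e_j+\zeta_i,$$
with independent uniform $X_{ji}\in[0,1]$ and standard Gaussian $\zeta_i$. Let $Y_0$ be the $n\times N$ data matrix of the small strata. Pad $N\times N$ matrices with zero rows where needed, and let $\circ$ be the entrywise product. On the small strata,
$$\bar\Theta=\Theta^\circ+\lambda R,\qquad\text{where }\Theta^\circ=(Y_0+R\circ X)/2.$$

**The competitor.** Use the graph of Lemma 8, with $f_{ih}=X_{ji}$ when $v_h=R_{ji}e_j$ and $f_{ih}=0$ otherwise. Its fit on the small strata tends to $\Theta^\circ$.

Let $N_{j\pm}$ count the signs in row $j$ of $R$. Then $\sum_{j,\pm}N_{j\pm}^2=(N^3+|R\mathbf1|^2)/2$. The large strata therefore contribute $N^3/(8\rho)+O(N^2/\rho)$, and
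$$\lim_{D\to\infty}\mathbb E\|\Theta_{W_X}-\bar\Theta\|_m^2=\lambda^2N^2+\lambda N^2/4+o(N^2).\tag{E.2}$$

**A good event.** With probability at least $1-Ce^{-cN}$, all of the following hold:

- Every $g_k$ and $\zeta_k$ has norm at most $2\sqrt n$.
- $|\sum X_{ji}-N^2/2|\le N^{3/2}$.
- The first $N$ rows of $\Theta^\circ$ have operator norm at most $C\lambda\sqrt N$.
- The last $n-N$ rows of $Y_0$, whose entries are independent $\mathcal N(0,2)$, have smallest singular value at least $\sqrt n$.

Work on this event. Take any graph $W$ with $\|\Theta_W-\bar\Theta\|_m^2\le n^2$, and denote its fitted vectors by $\beta_k$. Then $\beta_i=O_n(1)$ for small strata and $\beta_h=Dv_h+O_n(\sqrt D)$ for large ones.

**The large strata.** Put $\tau=D\sum_{h,i}W_{hi}$, summing over large $h$ and small $i$. Take the inner product of the normal equation $\rho(y_h-\beta_h)=\sum_kW_{hk}(\beta_h-\beta_k)$ with $v_h$, and sum over $h$. For large $D$, edges between large strata and edges to node $0$ contribute nonnegatively. Thus
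$$\rho\sum_h\langle v_h,y_h-\beta_h\rangle\ge(1-o_D(1))\tau.$$
In particular, $\tau=O_n(1)$. By Cauchy–Schwarz,
$$\rho\sum_h|\beta_h-\bar\theta_h|^2\ge\frac{\tau^2}{2N\rho}-o_D(1)\ge\lambda\tau-\frac{\lambda N^2}4-o_D(1).\tag{E.3}$$

**The small strata.** Their fit is $\beta=(Y_0+F)S$, where $S$ is symmetric, $0\prec S\preceq I$, and column $i$ of $F$ is $\sum_hW_{hi}\beta_h$. The entrywise $\ell_1$ norm of $F$ is at most $\tau+o_D(1)$, and its last $n-N$ rows are $o_D(1)$.

Put $E=\beta-\Theta^\circ$ and $\varepsilon=\|E\|_F+1$. The last $n-N$ rows show that $\|S-I/2\|_F\le\varepsilon/\sqrt n$ for large $D$. Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalues below $1/4$, and put $\Gamma=(S^{-1}-2I)(I-\Pi)$. Then
$$\operatorname{rank}\Pi\le16\varepsilon^2/n,\qquad\|\Gamma\|_F\le8\varepsilon/\sqrt n,\qquad\|\Gamma\|_{\rm op}\le2.$$

Now restrict to the first $N$ rows. We have $F=\beta S^{-1}-Y_0=F_1+F_2$, where
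$$F_1=R\circ X+2E+\beta\Gamma,\qquad\operatorname{rank}F_2\le\operatorname{rank}\Pi.$$
Since $\beta=\Theta^\circ+E$,
$$\|F_1-R\circ X\|_F\le C\varepsilon,\qquad|\langle R,\beta\Gamma\rangle|\le C\sqrt{N/n}\,(\lambda N\varepsilon+\varepsilon^2).$$

For real $u,v$ and $s=\pm1$,
$$|u+v|\ge su+s[v]_\omega-(|u|-\omega)_+.$$
This follows by considering $sv\ge-\omega$ and $sv<-\omega$ separately. Apply it entrywise to $F_1+F_2$, with signs $R$ and $\omega=\lambda\log n$. The subtracted terms sum to at most $\|F_1-R\circ X\|_F^2/(\omega-1)$. Using (E.1),
$$\tau+o_D(1)\ge\sum X_{ji}+2\langle R,E\rangle-C\left[\sqrt{\frac Nn}\big(\omega\sqrt{\log N}\,N\varepsilon+\varepsilon^2\big)+\frac{\varepsilon^2}\omega\right].$$
Because $\lambda^2\sqrt{N/n}=O(n^{-1/24})$ and $\lambda/\omega\to0$, the bracket multiplied by $\lambda$ is $o(N^2+\varepsilon^2)$.

The small strata contribute $\|E-\lambda R\|_F^2=\|E\|_F^2-2\lambda\langle R,E\rangle+\lambda^2N^2$ to the squared distance from $\bar\Theta$. When we add (E.3), the terms $\langle R,E\rangle$ cancel. For large $n$, and then large $D$,
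$$\|\Theta_W-\bar\Theta\|_m^2\ge\lambda^2N^2+\lambda N^2/4+\tfrac12\|E\|_F^2-o(N^2).$$

**Conclusion.** Let $\widehat X$ be $R\circ(2\beta-Y_0)$ clipped entrywise to $[0,1]$. Then $\|\widehat X-X\|_F\le2\|E\|_F$, so
$$\|\Theta_W-\bar\Theta\|_m^2\ge\lambda^2N^2+\lambda N^2/4+\tfrac18\|\widehat X-X\|_F^2-o(N^2).\tag{E.4}$$
The right side is $o(n^2)$. Hence (E.4) holds on the good event for every graph, including those excluded above.

For $W=\widehat W$, the matrix $\widehat X$ is an estimator of $X$. Each $X_{ji}$ affects the data only through one observation with Gaussian noise of variance $2$, so $\mathbb E\|\widehat X-X\|_F^2\ge cN^2$. Removing the bad event changes the expectation of the right side of (E.4) by $o(N^2)$. Subtracting (E.2) and applying (C.1) gives $\operatorname{Reg}(\Theta_{\widehat W})\ge cN^2$. ∎
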